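# A Deep Bayesian Nonparametric Prior with a Universally Consistent Posterior for Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual information (MI) is a discontinuous function of the joint distribution, and standard Bayesian nonparametric priors can misjudge it even for independent variables. The Dirichlet process MI neural estimator of Fazeliasl et al. (2025) avoids the posterior of MI. It maximizes the Donsker–Varadhan objective under Dirichlet process posterior weights instead. We show that an objective of this kind gives the exact log posterior density of a conjugate prior with Dirichlet process marginals and a neural critic for the dependence. The resulting posterior of MI is strongly consistent at every distribution with finite MI, on arbitrary Polish spaces. With an explicit choice of prior weights it is also consistent when MI is infinite, so a single prior works at every joint distribution. We further prove a finite-sample oracle inequality whose constant depends on neither the marginals nor the dimension. For deep ReLU critics, it shows that the posterior mean is asymptotically as accurate as an oracle who knows the density ratio. This holds for arbitrary marginals whenever the interaction has Hölder smoothness above half the dimension.

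## 1 Introduction

Mutual information measures dependence of every kind, which makes it a common target in statistics and representation learning. In high dimensions it is often estimated by training a neural network, the critic, to maximize a variational lower bound (Belghazi et al., 2018). Such estimators can overfit and can have large variance (Song and Ermon, 2020). Bayesian nonparametric (BNP) methods promise to replace the tuning of the critic class by a prior.

Fazeliasl, Zhang, Jiang and Kong (2025) take a step in this direction. Their estimator, DPMINE, draws from a finite approximation to a Dirichlet process (DP) posterior and maximizes the Donsker–Varadhan (DV) objective under the draw. The critic is still fitted by optimization, and their consistency argument selects the critic class after the data distribution has been fixed. Their work raises a basic question.

> Is there one prior, chosen without reference to the distribution or the sample size, under which Bayes' rule learns the MI of every joint distribution?

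A frequentist can achieve this by refining a histogram slowly enough with the sample size. A Bayesian has no such control, because the posterior chooses its own complexity. Weak consistency does not suffice either, since MI is only lower semicontinuous. Both the DP and Pólya trees fail at independent variables (Proposition 1).

We answer the question affirmatively, with a prior suggested by DPMINE. It tilts the product of two random measures by a critic with a random inverse temperature. We prove three results.

1. The prior is conjugate. Its marginal likelihood is the exponentiated DV objective averaged over DP posteriors, and this equals the corresponding average for the InfoNCE objective (Theorem 1).
2. For explicit prior weights, the posterior of MI is strongly consistent at every distribution, with no density, smoothness or moment assumption (Theorem 2).
3. The posterior mean tracks the sample average of the true log density ratio. Up to logarithms, the error is the best trade-off between the approximation error and the prior cost of a critic. Nothing is paid for rough marginals (Theorem 3).

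The proofs rest on two tools. The first is an exact identity linking the MI of a posterior draw to the marginal likelihood. The second is a change-of-variables inequality for the DP whose constant does not depend on the sample size.

Section 2 gives background. Section 3 presents the prior and the theorems, Section 4 applies them to ReLU networks, and Section 5 concludes. Proofs and limitations appear in the Appendix.

## 2 Background on Mutual Information and Its Bayesian Estimation

### 2.1 Mutual information

Let $\mathcal X,\mathcal Y$ be Polish spaces, and let $P$ be a probability measure on $\mathcal X\times\mathcal Y$ with marginals $P_1,P_2$. Then $\mathrm{MI}(P)=D_{\rm KL}(P,P_1\otimes P_2)\in[0,\infty]$. When it is finite, the information density $\iota_P=\ln\{dP/d(P_1\otimes P_2)\}$ is $P$-integrable with mean $\mathrm{MI}(P)$.

We write $\mu(f)=\int f\,d\mu$. A *critic* is a bounded measurable function $T$ on $\mathcal X\times\mathcal Y$. Its DV objective is
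$$\mathcal L_P(T)=P(T)-\ln (P_1\otimes P_2)(e^T).$$

Fix nested Borel partitions $\mathcal A_k$ of $\mathcal X$ and $\mathcal B_k$ of $\mathcal Y$, with at most $2^k$ cells each, that generate the Borel $\sigma$-fields. Such partitions always exist. We use three classical facts.

**(F1)** $\mathrm{MI}(P)=\sup_T\mathcal L_P(T)$ (Donsker and Varadhan, 1983).

**(F2)** The MI of the finite table that $P$ induces on $\mathcal A_k\times\mathcal B_k$, denoted $\mathrm{MI}_k(P)$, increases to $\mathrm{MI}(P)$ (Gray, 2011).

**(F3)** Let $\mu_1,\mu_2$ be probability measures and let $1\le K(x,y)\le L$ be measurable. There are functions $u,v$, bounded away from $0$ and $\infty$, such that for all $x,y$,
$$u(x)\int K(x,y')v(y')\,\mu_2(dy')=1=v(y)\int u(x')K(x',y)\,\mu_1(dx').$$
Thus $uKv$ is the density of a coupling of $\mu_1$ and $\mu_2$. This coupling is unique, and the equations imply $L^{-2}\le uKv\le L^2$ (Sinkhorn, 1964; Nutz, 2021).

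Let $P_T$ be the coupling of $P_1,P_2$ given by (F3) with $K\propto e^T$. Write $(\psi_1\oplus\psi_2)(x,y)=\psi_1(x)+\psi_2(y)$ for bounded $\psi_1,\psi_2$. Since $P$ and $P_T$ have the same marginals, Jensen's inequality gives, for finite $\mathrm{MI}(P)$,
$$D_{\rm KL}(P,P_T)\le \mathrm{MI}(P)-\mathcal L_P(T+\psi_1\oplus\psi_2).\tag{1}$$
Equality holds when $T+\psi_1\oplus\psi_2=\iota_{P_T}$.

### 2.2 Interactions between nonparametric priors and mutual information

On finite alphabets, the Dirichlet posterior of MI is well studied (Hutter, 2001). For continuous data, Al-Labadi et al. (2021) combine DP draws with nearest-neighbor entropy estimates. Kunihama and Dunson (2016) combine a DP mixture with the empirical distribution. As in DPMINE, the quantity reported is a surrogate for the MI of the random distribution $F$.

General theory gives weak or Hellinger consistency within the Kullback–Leibler support of a prior (Schwartz, 1965; Barron et al., 1999; Walker, 2004). Neither bounds MI from above. Moreover, a DP prior on a nuisance parameter can destroy consistency (Diaconis and Freedman, 1986). For MI, the two classical priors fail.

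**Proposition 1 (Failure of standard priors).**

*i. Let $F\sim\mathrm{DP}(a,H)$, and suppose that $H$ and $P$ have nonatomic marginals. After $n$ observations from $P$, the posterior probability of $\{\mathrm{MI}(F)\le t\}$ is almost surely at most $2e^t/(a+n)$, even if $\mathrm{MI}(P)=0$.*

*ii. Let $F$ be a Pólya tree on $[0,1)^2$ whose depth-$k$ splits into quadrants are $\mathrm{Dirichlet}(a_k,a_k,a_k,a_k)$, with $a_k\to\infty$. Its posterior of MI is inconsistent at the product measure $P=\delta_0\otimes\{\frac12\delta_0+\frac12\mathrm{Unif}[\frac12,1)\}$.*

On the frequentist side, efficient estimators are available under smoothness assumptions on the densities (Kandasamy et al., 2015; Berrett et al., 2019). Sreekumar and Goldfeld (2022) give rates for neural divergence estimators with suitably sized networks.

Our sampling model has the form of the semiparametric odds ratio model (Chen, 2007). On finite spaces, our prior on the row and column effects is of the conjugate type of Diaconis and Ylvisaker (1979). Alam et al. (2025) tilt a single random measure in a regression model, and Hoff (2007) eliminates the marginals through a rank likelihood. We know of no earlier prior whose posterior of MI has been proved consistent at every distribution, even on the unit square.

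## 3 A Conjugate DP-Based Prior for MI and Its Posterior Guarantees

### 3.1 Dirichlet process

We write $\mathrm{DP}(a,\mu)$ for the DP with concentration $a>0$ and base probability measure $\mu$ (Ferguson, 1973). Fix $a>0$ and a product measure $H=H_1\otimes H_2$. Given observations $(X_i,Y_i)$, $i\le n$, put
$$m=a+n,\qquad H^*=\frac1m\Big(aH+\sum_{i=1}^n\delta_{(X_i,Y_i)}\Big),\qquad \mathcal D_n=\mathrm{DP}(m,H_1^*)\otimes\mathrm{DP}(m,H_2^*).$$
Thus $\mathcal D_n$ is the product of the ordinary DP posteriors of the two marginals.

### 3.2 The Dirichlet–DV prior

A *dictionary* is a sequence of measurable functions $U_j:\mathcal X\times\mathcal Y\to[0,1]$ with weights $w_j>0$ that sum to one. Let $\Pi$ be the law of the critic $T=\beta U_j$, where $j$ has law $(w_j)$ and the independent inverse temperature $\beta$ has density
$$p(\beta)=c_0\exp(-e^{2\beta}),\qquad\beta>0.$$
For probability measures $G_1$ on $\mathcal X$ and $G_2$ on $\mathcal Y$, define
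$$F(dx,dy)=\frac{e^{T(x,y)}G_1(dx)G_2(dy)}{Z},\qquad Z=(G_1\otimes G_2)(e^T).$$
Also put $f(x)=\int e^{T(x,y)}G_2(dy)$ and $g(y)=\int e^{T(x,y)}G_1(dx)$.

The *Dirichlet–DV prior* is the law of $(T,G_1,G_2)$ proportional to
$$\exp\{a[H(T)-\ln Z]\}\,\Pi(dT)\,\mathcal D_0(dG_1,dG_2).$$
In the Bayesian model, the observations are IID from $F$.

**Theorem 1 (Conjugacy).**

*i. The posterior is proportional to*
$$\exp\{m[H^*(T)-\ln (G_1\otimes G_2)(e^T)]\}\,\Pi(dT)\,\mathcal D_n(dG_1,dG_2).\tag{2}$$

*ii. Under the posterior, the marginal $F_1$ has law $\mathrm{DP}(m,H_1^*)$ and is independent of $(T,G_2)$. The symmetric statement holds for $F_2$.*

*iii. For every critic $T$,*
$$M_n(T):=\mathbb E_{\mathcal D_n}e^{m[H^*(T)-\ln Z]}=\mathbb E_{\mathcal D_n}e^{m[H^*(T)-H_1^*(\ln f)]},\tag{3}$$
*and $M_n(T+\psi_1\oplus\psi_2)=M_n(T)$.*

Formula (2) is defined for every data set, and it is the version of the posterior used throughout. We write $\mathbb E^{\rm Pos}$ for its expectation, and set
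$$\widehat{\mathrm{MI}}_n=\mathbb E^{\rm Pos}\,\mathrm{MI}(F),\qquad \Lambda_n=\ln\int M_n(T)\,\Pi(dT).$$
The Bayes factor against the independence model $T=0$ is $e^{\Lambda_n-\Lambda_0}$.

**Remark 1.** The bracket in (2) is a close relative of the DPMINE objective. Its first term uses the DP posterior mean. Its second term uses independent posterior draws of the two marginals, where DPMINE permutes a single draw. The last bracket in (3) is the InfoNCE objective (van den Oord et al., 2018) with Dirichlet-weighted negative samples.

**Remark 2.** Given $T$, Gibbs sampling is explicit. Draw $F_1\sim\mathrm{DP}(m,H_1^*)$, set $G_1\propto F_1/f$, and then update $G_2$ symmetrically. This is Sinkhorn's iteration with a fresh DP posterior draw as the target of each step.

### 3.3 Consistency and accuracy

We use two conditions on the dictionary. Neither involves the data distribution.

**(A1)** $W:=\sum_j\sqrt{w_j}<\infty$.

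**(A2)** For every probability measure $\mu$, the $U_j$ are dense in $L^1(\mu)$ among $[0,1]$-valued functions.

Condition (A1) is the summability condition of Barron and Cover (1991) and Walker (2004).

To cover infinite MI, we also charge critics for fine detail. A *level-$k$ table* is a function that is constant on the cells of $\mathcal A_k\times\mathcal B_k$. The *resolution* $k(U)$ is the least $k_0\ge1$ such that, for every $k\ge k_0$, the function $U$ is uniformly within $k^{-2}$ of a level-$k$ table. A *resolved dictionary* is built as follows.

1. Take any countable family of $[0,1]$-valued critics of finite resolution, with positive numbers $\omega_j$ satisfying $\sum_j\sqrt{\omega_j}<\infty$.
2. For each $k\ge1$, adjoin all level-$k$ tables with values in $2^{-k}\mathbb Z\cap[0,1]$, each with $\omega_j=\exp(-2^{5k})$.
3. Set $w_j\propto\omega_j\exp(-2^{8k(U_j)})$.

Step 2 adjoins at most $\exp(2^{3k})$ tables at level $k$, so (A1) holds. Martingale convergence gives (A2).

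From now on the observations are IID from $P$.

**Theorem 2 (Universal consistency).** *Assume (A1) and (A2), and let $P$ be any probability measure on $\mathcal X\times\mathcal Y$. Almost surely, as $n\to\infty$:*

*i. If $\mathrm{MI}(P)<\infty$, then $\mathbb E^{\rm Pos}|\mathrm{MI}(F)-\mathrm{MI}(P)|\to0$.*

*ii. If $\mathrm{MI}(P)=\infty$ and the dictionary is resolved, then $\mathrm{MI}(F)\to\infty$ in posterior probability.*

*iii. $\Lambda_n/n\to\mathrm{MI}(P)$.*

*In particular, for any resolved dictionary, the posterior of MI and its mean are strongly consistent at every $P$.*

The rate is governed by an index of resolvability in the sense of Barron and Cover (1991):
$$R_n(P)=\inf_{j,\ b\ge0}\Big\{D_{\rm KL}(P,P_{bU_j})+\frac{\ln(1/w_j)+e^{2b}}n\Big\}.$$
By (1), the first term is at most the DV gap of $bU_j$ after the best additive correction. The critic therefore only has to represent the interaction between $x$ and $y$.

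**Theorem 3 (Oracle inequality).** *Assume (A1), let $\mathrm{MI}(P)<\infty$ and $n\ge1$, and put*
$$\varepsilon_n=\ln(en)\Big\{R_n(P)+\frac{\ln W+\ln^2(en)}n\Big\}.$$
*There is a constant $C$, depending only on $a$, such that:*

*i.* $\displaystyle\ \mathbb E\,\Big|\widehat{\mathrm{MI}}_n-\frac1{a+n}\sum_{i=1}^n\iota_P(X_i,Y_i)\Big|\le C\varepsilon_n$;

*ii.* $\displaystyle\ \mathbb E\,\mathbb E^{\rm Pos}\big|\mathrm{MI}(F)-\widehat{\mathrm{MI}}_n\big|\le C\Big\{\varepsilon_n+\frac{\ln(en)}{\sqrt n}\Big\}$.

**Remark 3.** The error is linear in $R_n$, whereas a plug-in argument would give its square root. The gain comes from the temperature. The influence function of MI is $\iota_P-\mathrm{MI}(P)$, so rescaling an accurate critic moves the model in the least favorable direction. Shifts in that direction are also the main device of Castillo and Rousseau (2015).

## 4 Application to Deep ReLU Critics

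Let $\mathcal X\times\mathcal Y=[0,1]^d$, and form the partitions by halving the coordinates in turn. Consider all ReLU networks with rational parameters, with output clipped to $[0,1]$. Encode each network by a prefix code that lists its architecture and the positions and values of its nonzero parameters. A network with $\ell$ bits receives $\omega=4^{-\ell}$, so Kraft's inequality gives $\sum\sqrt\omega\le1$.

Normalizing these numbers gives the *network dictionary*, which satisfies (A1) and (A2). Networks are Lipschitz and hence have finite resolution, so the construction of Section 3.3 also gives a *resolved network dictionary*.

**Corollary 1 (Deep critics).** *Let $P_1,P_2$ be arbitrary, and suppose that $\iota_P=T_0+\psi_1\oplus\psi_2$ with $\psi_1,\psi_2$ bounded and measurable.*

*i. If $T_0=bU$ for an $\ell$-bit network $U$, then the network dictionary gives*
$$\varepsilon_n\le C\ln(en)\,\frac{\ell+e^{2b}+\ln^2(en)}n,$$
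*with $C$ independent of $d$.*

*ii. If $T_0$ is $s$-Hölder, then either dictionary gives $\varepsilon_n=O(n^{-2s/(2s+d)}\ln^4n)$. If $s>d/2$, then*
$$\sqrt n\,\{\widehat{\mathrm{MI}}_n-\mathrm{MI}(P)\}\Rightarrow N(0,\mathrm{Var}_P\,\iota_P).$$

The resolved network prior is therefore consistent everywhere, and it attains the oracle variance in smooth problems without knowing $s$. The marginals may be discrete, singular or mixed.

## 5 Concluding Remarks

Dirichlet weights in the DV objective were introduced as a regularization device. They also arise exactly from Bayes' rule, once the marginals and the dependence are modeled separately. The resulting posterior learns the MI of every joint distribution, and its accuracy is controlled by the complexity of the interaction. Natural next steps are the frequentist coverage of its credible intervals and scalable sampling of the critic.

## Appendix A. Notations

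- $\operatorname{osc}T=\sup T-\inf T$, and $x_+=\max(x,0)$.
- $\Sigma_n=\sum_{i\le n}\iota_P(X_i,Y_i)$, defined when $\mathrm{MI}(P)<\infty$.
- $C$ and $c$ are positive constants. In Sections B.4 and B.6 they depend only on $a$.
- We often use $\mathbb E\,\xi_+\le\ln(1+\mathbb Ee^\xi)$, which follows from Jensen's inequality.
- Hoeffding's lemma states that $\ln\mu(e^S)\le\mu(S)+(\operatorname{osc}S)^2/8$.

## Appendix B. Theoretical Proofs### B.1 Proof of Proposition 1

(i) The atoms of a posterior draw have distinct $x$-coordinates and distinct $y$-coordinates. Hence $\mathrm{MI}(F)$ is the entropy of their masses $J_l$, and this is at least $-\ln\sum_lJ_l^2$. The Pólya urn gives
$$\mathbb E\sum_lJ_l^2=\frac{m+n}{m(m+1)}\le\frac2m.$$
Markov's inequality finishes the proof.

(ii) Let $k\to\infty$ along indices with $a_k=\max_{l\le k}a_l$, and take $n=\lceil k^2a_k\rceil$. Let $\chi$ be $1$ or $-1$ according as the $k$th binary digit of $x$ is $0$ or $1$, and let $E=\{y\ge\frac12\}$. In this proof $\mathbb E^{\rm Pos}$ refers to the Pólya tree, and limits are in probability. A depth-$(k-1)$ cell $A$ containing $N_A$ observations satisfies
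$$\mathbb E^{\rm Pos}F(\chi1_A)=\mathbb E^{\rm Pos}F(A)\,\frac{N_A}{4a_k+N_A}.$$

At most $2^k$ cells in $E$ have positive probability, and each has probability at most $2^{1-k}$. For fixed $\epsilon>0$ and large $k$, the chance that one of them has $N_A\ge\epsilon a_k$ is at most $2^k(4ek^22^{-k}/\epsilon)^{\epsilon a_k}\to0$. Thus $\mathbb E^{\rm Pos}F(\chi1_E)\to0$.

Outside $E$, only the corner cell contains data, and it has $N_A\sim n/2$. Since $\sum_{l\le k}a_l=o(n)$, its posterior mean mass tends to $\frac12$. Hence $\mathbb E^{\rm Pos}F(\chi)\to\frac12$.

Also $F(E)\to\frac12$ in posterior probability. The posterior mean of $\mathrm{Cov}_F(\chi,1_E)$ therefore tends to $-\frac14$. By Pinsker's inequality, this covariance is at most $\min\{1,\sqrt{2\,\mathrm{MI}(F)}\}$ in absolute value. So $\mathrm{MI}(F)$ does not tend to $0$. ∎

### B.2 Proof of Theorem 1

The first lemma is known (Cifarelli and Regazzini, 1990; Tsilevich et al., 2001). We recall its proof.

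**Lemma 1.** *Let $G\sim\mathrm{DP}(m,\mu)$, and let $f$ be bounded away from $0$ and $\infty$. For every measurable $\Phi\ge0$,*
$$\mathbb E\big[\Phi\big(fG/G(f)\big)\,G(f)^{-m}\big]=e^{-m\mu(\ln f)}\,\mathbb E\,\Phi(G).$$

*Proof.* Let $\Gamma=\xi G$, with $\xi\sim\mathrm{Gamma}(m,1)$ independent of $G$. Then $\Gamma$ is a gamma process, so $\mathbb Ee^{-\Gamma(q)}=e^{-m\mu(\ln(1+q))}$ for bounded $q$ with $\inf q>-1$. Take $q=f-1+fq'$ with $q'\ge0$. This shows that, after weighting by $e^{m\mu(\ln f)-\Gamma(f-1)}$, the measure $f\Gamma$ has the law of $\Gamma$. Normalize $f\Gamma$ and use $\mathbb E[e^{-\xi(G(f)-1)}\mid G]=G(f)^{-m}$. ∎

*Proof of Theorem 1.* The joint law of the parameters and the data is proportional to
$$e^{mH^*(T)}Z^{-m}\,\Pi(dT)\,\mathcal D_0(dG_1,dG_2)\prod_iG_1(dx_i)\prod_iG_2(dy_i).$$
Ferguson's conjugacy, applied separately to $G_1$ and $G_2$, gives (2). The measure (2) is finite because its exponential factor is at most $e^{m\beta}$.

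We have $Z=G_1(f)$ and $F_1=fG_1/G_1(f)$. Lemma 1, applied conditionally on $(T,G_2)$, gives (ii) and (3). The last expression in (3) is unchanged when $\psi_1(x)$ is added to $T$. By symmetry, $M_n$ is also unchanged when $\psi_2(y)$ is added. ∎

Three consequences will be used repeatedly:
$$M_n(0)=1,\qquad|\ln M_n(T)-\ln M_n(T')|\le m\operatorname{osc}(T-T'),\tag{4}$$
$$\ln M_n(T)\ge m\,\mathcal L_{H^*}(T+\psi_1\oplus\psi_2),\tag{5}$$
$$\mathbb E^{\rm Pos}\big[e^{m[H^*(S)-\ln F(e^S)]}\,\big|\,T\big]=M_n(T+S)/M_n(T).\tag{6}$$
Here (4) and (6) follow from the definitions. Inequality (5) follows from Theorem 1(iii) and the convexity of $z\mapsto z^{-m}$.

### B.3 Upper bounds on the marginal likelihood

**Lemma 2 (Nonlinear tilting).** *Let $\mu_1,\mu_2$ be probability measures, let $1\le K\le L$, and let $G\sim\mathrm{DP}(m,\mu_2)$. Put*
$$f(x)=\int K(x,y)\,G(dy),\qquad h(y)=\int\frac{K(x,y)}{f(x)}\,\mu_1(dx).$$
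*Then $\mathbb E\,e^{m\mu_2(\ln h)}\le L^L$ for every $m>0$.*

*Proof.* First suppose that $K$ is constant on the cells of a finite product partition. After passing to cells and discarding null ones, $\mathcal X$ is finite and $\mathcal Y=\{1,\dots,r\}$. We may assume $r\ge2$ and $L>1$.

Write $G(y)\propto e^{\theta_y}$ with $\theta_r=0$. The density of $\theta\in\mathbb R^{r-1}$ is $c_*\prod_yG(y)^{m\mu_2(y)}$, where $c_*$ is the Dirichlet normalizing constant. Define the probability vectors
$$q_x(y)=\frac{K(x,y)G(y)}{f(x)},\qquad\gamma(y)=\sum_x\mu_1(x)q_x(y)=h(y)G(y).$$
The map $\theta\mapsto(\gamma(y))_{y<r}$ is the gradient of the strictly convex function $\sum_x\mu_1(x)\ln\sum_yK(x,y)e^{\theta_y}$, so it is injective. Its Jacobian determinant $\tau$ is a principal minor of order $r-1$ of
$$\operatorname{diag}(\gamma)-\sum_x\mu_1(x)q_xq_x^\top=\operatorname{diag}(\gamma)(I-B),$$
where $B(y,y')=\sum_x\mu_1(x)q_x(y)q_x(y')/\gamma(y)$. The displayed matrix is symmetric with zero row sums, so all its principal minors of order $r-1$ equal $\tau$.

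The stochastic matrix $B$ is similar to a positive semidefinite matrix. Let its eigenvalues be $1=\lambda_1\ge\dots\ge\lambda_r\ge0$. Summing the principal minors of order $r-1$ of $I-B$ gives
$$\prod_{i\ge2}(1-\lambda_i)=\tau\Big/\prod_y\gamma(y).$$

Each row of $B$ is an average of the vectors $q_x$, so $G(y')/L\le B(y,y')\le LG(y')$. The lower bound is a Doeblin condition and gives $\lambda_2\le1-1/L$. The upper bound gives $\operatorname{tr}B\le L$. By convexity of $\lambda\mapsto-\ln(1-\lambda)$,
$$-\sum_{i\ge2}\ln(1-\lambda_i)\le\frac{\ln L}{1-1/L}\,(L-1)=L\ln L.$$
Changing variables from $\theta$ to $\gamma$ now yields
$$\mathbb E\,e^{m\mu_2(\ln h)}=c_*\int\prod_y\gamma(y)^{m\mu_2(y)}\,d\theta\le L^Lc_*\int\prod_y\gamma(y)^{m\mu_2(y)-1}\,d\gamma=L^L,$$
where the last integral is over the whole simplex.

For general $K$, take step functions $K_l$ with values in $[1,L]$ that converge to $K$ in $L^1(\mu_1\otimes\mu_2)$. Since $\mathbb EG=\mu_2$, we get $\mathbb E\mu_1(|f_l-f|)\to0$, and then $\mathbb E\mu_2(|h_l-h|)\to0$. All of these functions take values in $[1/L,L]$, so the inequality passes to the limit. ∎

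**Lemma 3.** *Let $e^{\operatorname{osc}T}\le L$. Every coupling $\pi$ of $H_1^*$ and $H_2^*$ satisfies*
$$M_n(T)\le L^L\exp\{m[H^*(T)-\pi(T)+\mathrm{MI}(\pi)]\}.\tag{7}$$
*If the data are IID from any product measure, then*
$$\mathbb E\,M_n(T)\le(enL)^L(em/a)^a.\tag{8}$$

*Proof.* Shift $T$ so that $K=e^T\in[1,L]$, and use Lemma 2 with $\mu_1=H_1^*$ and $G=G_2$. The DV inequality, applied conditionally on $y$, gives
$$\pi(T-\ln f)-\mathrm{MI}(\pi)\le H_2^*(\ln h).$$
Substituting this bound for $-H_1^*(\ln f)$ in (3) and applying Lemma 2 proves (7).

For (8), let $A_{il}=u_iK(X_i,Y_l)v_l$ be the doubly stochastic scaling of the kernel matrix, and take
$$\pi=\frac1m\Big(aH+\sum_{i,l}A_{il}\,\delta_{(X_i,Y_l)}\Big).$$
A draw from $\pi$ can be generated from a pair of labels. The labels equal $(0,0)$ with probability $a/m$ and $(i,l)$ with probability $A_{il}/m$. Since $H$ is a product, each coordinate can then be generated from its own label. Data processing gives
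$$m\,\mathrm{MI}(\pi)\le a\ln(m/a)+\sum_{i,l}A_{il}\ln(mA_{il}).$$
Double stochasticity gives $\sum_{i,l}A_{il}\ln(u_iv_l)=\sum_i\ln(u_iv_i)$. Together with $n\ln(m/n)\le a$, this turns (7) into
$$M_n(T)\le L^L(em/a)^a\prod_i(nA_{ii}).$$

Under a product measure, permuting the $Y_i$ preserves the law of the data and permutes the columns of $A$. Therefore
$$\mathbb E\prod_i(nA_{ii})=\frac{n^n}{n!}\,\mathbb E\operatorname{per}A\le e^n\,\mathbb E\operatorname{per}A.$$
It remains to show that $\operatorname{per}A\le e^{-n}(en)^L$. Bounds of this form are known (Barvinok et al., 2010). We use the random-order argument of Radhakrishnan (1997), as adapted by Anari and Rezaei (2019).

Put $\alpha_i=\max_lA_{il}\ge1/n$. Since $A_{il}\le Lu_iv_l$ and $v_l\sum_iu_i\le1$, we have $\sum_i\alpha_i\le L$.

Give the rows independent uniform times $t_i\in[0,1]$. In decreasing order of time, let row $i$ choose an unused column $l$ with probability proportional to $A_{il}$. Given the times, the permutation $\sigma$ has probability $\prod_iA_{i\sigma(i)}/\rho_i$, where $\rho_i=\sum_{l:\,t_l\le t_i}A_{i\sigma(l)}$. Averaging over the times and using Jensen's inequality,
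$$1\ge\sum_\sigma\Big(\prod_iA_{i\sigma(i)}\Big)\exp\Big(-\sum_i\mathbb E\ln\rho_i\Big).$$
For fixed $\sigma$ we have $\mathbb E[\rho_i\mid t_i]\le\alpha_i+(1-\alpha_i)t_i$. Hence
$$\mathbb E\ln\rho_i\le\int_0^1\ln\{\alpha_i+(1-\alpha_i)t\}\,dt\le-1+\alpha_i\ln(e/\alpha_i)\le-1+\alpha_i\ln(en).$$
Summing over $i$ proves the claim. ∎

### B.4 From the marginal likelihood to the posterior of MI

**Lemma 4 (Information identity).** *Given $T=\beta U_j$, let $\nu$ be the posterior law of $(G_1,G_2)$, and let $\eta=\ln\{d\nu/d(\nu_1\otimes\nu_2)\}$. Then*
$$m\,\mathrm{MI}(F)=\ln M_n(T)-\eta+m(F-H^*)(T)-m(F_1-H_1^*)(\ln f)-m(F_2-H_2^*)(\ln g).\tag{9}$$
*Moreover, $0\le\mathbb E_\nu\eta\le\beta e^{2\beta}$.*

*Proof.* The information density of $F$ is $T+\ln Z-\ln f-\ln g$. By Lemma 1, the densities of $\nu$, $\nu_2$ and $\nu_1$ with respect to the corresponding DP laws are
$$\frac{e^{m[H^*(T)-\ln Z]}}{M_n(T)},\qquad\frac{e^{m[H^*(T)-H_1^*(\ln f)]}}{M_n(T)},\qquad\frac{e^{m[H^*(T)-H_2^*(\ln g)]}}{M_n(T)}.$$
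Thus $\eta=\ln M_n(T)-mH^*(T+\ln Z-\ln f-\ln g)$, which gives (9). The mean of $\eta$ is the MI between $G_1$ and $G_2$, so it is nonnegative.

For the upper bound, put $K=e^T$ and $L=e^\beta$, and take $u,v$ from (F3) for $H_1^*,H_2^*$. Let $\pi_y(dx)=u(x)K(x,y)v(y)H_1^*(dx)$ and $\varphi=1/(uf)$. For a probability measure $\mu$, define
$$\Delta(\mu)=\ln\mu(\varphi)-\mu(\ln\varphi).$$
This functional is nonnegative and concave.

Given $G_2$, the density of $G_1$ with respect to $\mathrm{DP}(m,H_1^*)$ is $e^{mH_1^*(\ln f)}G_1(f)^{-m}$. Replacing $f$ by $1/u$ gives a probability density that does not depend on $G_2$. MI is at most the expected divergence of the conditional law from any fixed law. Since $G_1(1/u)/G_1(f)=F_1(\varphi)$, we obtain
$$\mathbb E_\nu\eta\le m\,\mathbb E_\nu[\ln F_1(\varphi)-H_1^*(\ln\varphi)]\le m\,\mathbb E_\nu\Delta(H_1^*).\tag{10}$$
The last step uses Theorem 1(ii) and Jensen's inequality.

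With $h$ as in Lemma 2, we have $\pi_y(\varphi)=v(y)h(y)$. Therefore
$$\bar\Delta:=\int\Delta(\pi_y)\,H_2^*(dy)=H_2^*(\ln h+\ln v)+H_1^*(\ln f+\ln u).$$
By (5), $\ln M_n(T)\ge mH^*(T+\ln u\oplus\ln v)$. So the density of $\nu_2$ is at most $e^{m[H_2^*(\ln h)-\bar\Delta]}$. Lemma 2 gives $\mathbb E_\nu e^{m\bar\Delta}\le L^L$, and hence $m\,\mathbb E_\nu\bar\Delta\le L\ln L$.

Finally, $\pi_y\ge v(y)(\inf u)H_1^*$, and (F3) gives $H_2^*(v)\inf u\ge1/L$. Concavity and nonnegativity of $\Delta$ give $\bar\Delta\ge\Delta(H_1^*)/L$. Now (10) yields $\mathbb E_\nu\eta\le L^2\ln L$. ∎

For a critic $S$, define
$$\overline M_n(S)=e\sum_j\sum_{l\ge0}\sqrt{\frac{w_j\,p(l/m)}m}\;M_n\Big(\frac lmU_j+S\Big).$$
By (4) and the monotonicity of $p$,
$$\int M_n(T+S)\,d\Pi\le\Big(\int M_n(T+S)^2\,d\Pi\Big)^{1/2}\le\overline M_n(S).\tag{11}$$
In particular, $D_n:=\ln\overline M_n(0)-\Lambda_n$ is nonnegative.

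**Lemma 5.** *Assume (A1). For every data set,*
$$\Lambda_n-C\ln(en)(1+D_n)\le m\,\widehat{\mathrm{MI}}_n\le\Lambda_n+2D_n+1,\tag{12}$$
$$\mathbb E^{\rm Pos}\big(m\,\mathrm{MI}(F)-\Lambda_n\big)_+\le2D_n+C\sqrt n\,\ln(en).\tag{13}$$
*For all $j$, $b\ge0$ and bounded $\psi_1,\psi_2$,*
$$\Lambda_n\ge m\,\mathcal L_{H^*}(bU_j+\psi_1\oplus\psi_2)-\ln(1/w_j)-e^{2b+2}-\ln(em).\tag{14}$$
*If $\mathrm{MI}(P)<\infty$ and $\operatorname{osc}S\le1$, then*
$$\mathbb E\big[\overline M_n(S)e^{-\Sigma_n}\big]\le We^{C\ln^2(en)}.\tag{15}$$

*Proof.* **Moments of $\beta$.** By (11), $\mathbb E^{\rm Pos}[M_n(T)e^{-\Lambda_n}]\le e^{2D_n}$. Hence
$$0\le\mathbb E^{\rm Pos}\ln M_n(T)-\Lambda_n\le2D_n.\tag{16}$$
The middle term is the divergence of the posterior of $(j,\beta)$ from $\Pi$. Since $\int\exp(e^{2\beta}/2)\,p(\beta)\,d\beta<\infty$, the DV inequality gives $\mathbb E^{\rm Pos}e^{2\beta}\le4D_n+C$.

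By (4), $e^{\Lambda_n}\ge ce^{-m}$. So the posterior density of $(j,\beta)$ is at most
$$Ce^{m(1+\beta)}w_j\,p(\beta).\tag{17}$$
For $\beta>\ln(4m)$ this is at most $Cw_j\exp(-\frac34e^{2\beta})$. Splitting at $\ln(4m)$ gives
$$\mathbb E^{\rm Pos}\beta^2\le C\ln^2(en),\qquad\mathbb E^{\rm Pos}[\beta e^{2\beta}]\le C\ln(en)(1+D_n).\tag{18}$$

**Proof of (12).** We have $\frac{d}{d\beta}\ln M_n(\beta U_j)=m\,\mathbb E_\nu(H^*-F)(U_j)$. Integrate by parts in $\beta$. The boundary terms vanish by (4), so
$$m\,\mathbb E^{\rm Pos}(F-H^*)(T)=\mathbb E^{\rm Pos}\Big[1+\frac{\beta p'(\beta)}{p(\beta)}\Big]=1-2\,\mathbb E^{\rm Pos}[\beta e^{2\beta}].$$
The last two terms of (9) have mean zero by Theorem 1(ii). Consequently,
$$m\,\widehat{\mathrm{MI}}_n=\mathbb E^{\rm Pos}\ln M_n(T)+1-\mathbb E^{\rm Pos}[\eta+2\beta e^{2\beta}].$$
Lemma 4, (16) and (18) now give (12).

**Proof of (13).** We bound the positive parts of the terms in (9). First, $\mathbb E^{\rm Pos}(\ln M_n(T)-\Lambda_n)_+\le2D_n+1$. Second, $\mathbb E_\nu e^{-\eta}\le1$, so $\mathbb E^{\rm Pos}(-\eta)_+\le1$. Third, given $(T,G_2)$, the variable $(F_1-H_1^*)(\ln f)$ has mean zero and variance at most $\beta^2/m$. The symmetric statement holds for $g$.

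For the remaining term, let $s=1/\{\sqrt m\ln(4m)\}<\frac34$ and apply (6) with $S=-sT$. Since $p$ is decreasing, rescaling $\beta$ gives $\int M_n((1-s)T)\,d\Pi\le e^{\Lambda_n}/(1-s)$. By Hoeffding's lemma,
$$\mathbb E^{\rm Pos}\exp\{ms(F-H^*)(T)-ms^2\beta^2/8\}\le4.$$
With (18), this gives $m\,\mathbb E^{\rm Pos}[(F-H^*)(T)]_+\le C/s$. Adding the bounds proves (13).

**Proof of (14).** Restrict the integral defining $\Lambda_n$ to the index $j$ and to $\beta\in[b,b+1/m]$. Then use (4), (5) and $c_0\ge1$.

**Proof of (15).** By a change of measure, the left side is at most the mean of $\overline M_n(S)$ under IID sampling from $P_1\otimes P_2$. Apply (8) to each term, with $\beta=l/m$ and $L=e^{\beta+1}$. We have
$$\sqrt{p(\beta)}\,(enL)^L\le\exp\{-e^{2\beta}/4+C\ln^2(en)\}.$$
Summing over $l$ and $j$ proves the bound. ∎

### B.5 Proof of Theorem 2

By the strong laws for sample means and bounded U-statistics, almost surely $\mathcal L_{H^*}(bU_j)\to\mathcal L_P(bU_j)$ for all $j$ and all rational $b$. By (F1) and (A2), the supremum of these limits is $\mathrm{MI}(P)$. Thus (14) gives
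$$\liminf_n\Lambda_n/n\ge\mathrm{MI}(P).$$
This proves (iii) when $\mathrm{MI}(P)=\infty$.

**A criterion for the lower bound.** Suppose there are events $\mathcal G_n$, with posterior probability tending to one, such that
$$\mathbb E^{\rm Pos}\big[1_{\mathcal G_n}e^{m[H^*(S)-\ln F(e^S)]}\big]\le e^{o(n)}\tag{19}$$
for each $S=\pm s1_A$. Here $A$ ranges over the cells of all the product partitions, and $s\in(0,1]$ is rational.

By Hoeffding's lemma and Markov's inequality, the posterior probability of $\mathcal G_n\cap\{|F(A)-H^*(A)|\ge s\}$ is at most $2e^{-7ms^2/8+o(n)}$. Also $H^*(A)\to P(A)$ almost surely. Hence $\mathrm{MI}_k(F)\to\mathrm{MI}_k(P)$ in posterior probability for every $k$. By (F2),
$$\mathbb E^{\rm Pos}1\{\mathrm{MI}(F)\le t\}\to0\qquad\text{for every }t<\mathrm{MI}(P).\tag{20}$$

**Finite MI.** By (15), Markov's inequality and the Borel–Cantelli lemma, almost surely
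$$\ln\overline M_n(S)\le\Sigma_n+O(\ln^2n)=n\,\mathrm{MI}(P)+o(n).$$
This holds for $S=0$ and for each of the countably many $S$ above.

Taking $S=0$ proves (iii) and shows that $D_n=o(n)$. The upper bound in (12) then gives $\limsup_n\widehat{\mathrm{MI}}_n\le\mathrm{MI}(P)$. For the other $S$, (6) and (11) give (19) with $\mathcal G_n$ the whole space, so (20) holds. Part (i) follows from
$$\mathbb E^{\rm Pos}|\mathrm{MI}(F)-\mathrm{MI}(P)|=\widehat{\mathrm{MI}}_n-\mathrm{MI}(P)+2\,\mathbb E^{\rm Pos}\{\mathrm{MI}(P)-\mathrm{MI}(F)\}_+.$$

**Infinite MI.** We verify (19) for a resolved dictionary and every data sequence. All $o(n)$ terms below are uniform in $j,\beta,k$ over the stated ranges. Let $k_n=\lfloor\frac17\log_2n\rfloor$ and
$$\mathcal G_n=\{e^\beta\le n^{4/7},\ k(U_j)\le k_n\}.$$
Outside $\mathcal G_n$, either $e^{2\beta}$ or $2^{8k(U_j)}$ exceeds $n^{8/7}$. So (17) shows that the posterior probability of $\mathcal G_n$ tends to one.

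For $k_n/2\le k\le k_n$, write $I_k=\mathrm{MI}_k(H^*)$. Let $r_k$ be the table with values $H^*(A\times B)/\{H_1^*(A)H_2^*(B)\}$, where $0/0=1$. Let $T_k$ be the logarithm of $r_k$ clipped to $[2^{-k},4^k]$. Then $(H_1^*\otimes H_2^*)(e^{T_k})\le1+2^{-k}$. Since $r_k\le1/H_1^*(A)$ on $A\times B$,
$$H^*(T_k)\ge I_k-\sum_{A\in\mathcal A_k}H_1^*(A)\Big(\ln\frac{4^{-k}}{H_1^*(A)}\Big)_+\ge I_k-2^{-k}.$$
Put $b=3k\ln2$. Up to an additive constant, $T_k$ is uniformly within $b2^{-k}$ of $bU_j$ for one of the adjoined level-$k$ tables. Since $e^{2b}=2^{6k}\le n^{6/7}$, inequality (14) gives
$$\Lambda_n\ge mI_k-2^{8k}-o(n).\tag{21}$$

Now take $(j,\beta)\in\mathcal G_n$ and $k=\max\{k(U_j),\lceil k_n/2\rceil\}$. For large $n$, the critic $\beta U_j+S$ is uniformly within $\beta/k^2=O(1/\ln n)$ of a level-$k$ table $T'$ with oscillation at most $\beta+1$. Apply (7) to $T'$ with $\pi=r_k\,H_1^*\otimes H_2^*$. This coupling has $\pi(T')=H^*(T')$ and $\mathrm{MI}(\pi)=I_k$, and $L=en^{4/7}$ satisfies $L\ln L=o(n)$. By (4) and (21),
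$$\ln M_n(\beta U_j+S)\le mI_k+o(n)\le\Lambda_n+2^{8k(U_j)}+o(n),$$
where we used $2^{8\lceil k_n/2\rceil}=o(n)$.

Since $\sum_jw_j\exp(2^{8k(U_j)})<\infty$, it follows that $\int_{\mathcal G_n}M_n(T+S)\,d\Pi\le e^{\Lambda_n+o(n)}$. By (6) this is (19), and (20) proves (ii). ∎

### B.6 Proof of Theorem 3

Fix $j$ and $b$, and let $T_0=\ln(ue^{bU_j}v)$ be the log density of $P_{bU_j}$ given by (F3). Then $|T_0|\le2b$, $(P_1\otimes P_2)(e^{T_0})=1$, and $P(T_0)=\mathrm{MI}(P)-D_{\rm KL}(P,P_{bU_j})$.

The pairs $(X_i,Y_l)$ with $i\ne l$ carry all but at most $(2a+1)/m$ of the mass of $H_1^*\otimes H_2^*$. Hence
$$\mathbb E\,(H_1^*\otimes H_2^*)(e^{T_0})\le1+(2a+1)e^{2b}/m.$$
Also $\mathbb E\,mH^*(T_0)\ge nP(T_0)-2ab$. Take expectations in (14), use Jensen's inequality, and minimize over $j$ and $b$. This gives
$$\mathbb E(\Sigma_n-\Lambda_n)\le CnR_n(P)+\ln(em).\tag{22}$$

Let $\xi=\ln\overline M_n(0)-\Sigma_n$. By (15), $\mathbb E\,\xi_+\le\ln W+C\ln^2(en)$. Since $D_n=\xi+\Sigma_n-\Lambda_n\ge0$, both $D_n$ and $|\Sigma_n-\Lambda_n|$ are at most $\Sigma_n-\Lambda_n+2\xi_+$. With (22),
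$$\mathbb E\,D_n+\mathbb E|\Sigma_n-\Lambda_n|\le C\{nR_n(P)+\ln W+\ln^2(en)\}.\tag{23}$$
Part (i) follows from (12) and (23).

For (ii), the mean absolute deviation is twice the mean positive deviation, so
$$\mathbb E^{\rm Pos}|\mathrm{MI}(F)-\widehat{\mathrm{MI}}_n|\le2\,\mathbb E^{\rm Pos}\Big(\mathrm{MI}(F)-\frac{\Lambda_n}m\Big)_++2\Big(\frac{\Lambda_n}m-\widehat{\mathrm{MI}}_n\Big)_+.$$
Apply (12), (13) and (23). ∎

### B.7 Proof of Corollary 1

By (1) and Hoeffding's lemma, every critic $T$ satisfies
$$D_{\rm KL}(P,P_T)\le\ln P(e^{T-T_0})-P(T-T_0)\le\{\operatorname{osc}(T-T_0)\}^2/8.\tag{24}$$
In (i), the network $U$ has weight at least $4^{-\ell}$, and $W\le2^\ell$. The claim follows.

For (ii), write $T_0=\text{constant}+bU_0$, with $U_0$ a $[0,1]$-valued $s$-Hölder function. We use Theorem 5 of Schmidt-Hieber (2020). For every large $N$ it gives a ReLU network that is uniformly within $O(N^{-s/d})$ of $U_0$. This network has depth $O(\ln N)$, width $O(N)$, and $O(N\ln N)$ nonzero parameters, all bounded by one.

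The network is Lipschitz in its inputs and parameters with constant $e^{O(\ln^2N)}$. Round each parameter to $O(\ln^2N)$ bits and clip the output. This gives a dictionary element $U$ with $O(N\ln^3N)$ bits and error at most $\delta=CN^{-s/d}$.

Its resolution is bounded uniformly in $N$. Indeed, level-$k$ cells have diameter $O(2^{-k/d})$.

- If $k^{-2}\ge2\delta$, then $U$ is within $\delta+O(2^{-k\min(s,1)/d})$ of a level-$k$ table.
- If $k^{-2}<2\delta$, then $\ln N=O(\ln k)$, so $U$ is within $e^{O(\ln^2k)}2^{-k/d}$ of such a table.

In both cases the distance is at most $k^{-2}$ once $k$ exceeds a constant.

For either dictionary, (24) therefore gives $R_n(P)=O(N^{-2s/d}+N\ln^3N/n)$. Taking $N=\lceil n^{d/(2s+d)}\rceil$ gives the stated rate. If $s>d/2$, then $\varepsilon_n=o(n^{-1/2})$. Theorem 3(i) and the central limit theorem for the bounded variables $\iota_P(X_i,Y_i)$ finish the proof. ∎

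## Appendix C. Limitations

The results concern IID data, countable dictionaries and the exact posterior. We give no experiments and no guarantee on computing time.

The temperature prior has a very light tail, which produces the term $e^{2b}/n$. Large values of MI therefore still require exponentially many samples, in line with the barrier of McAllester and Stratos (2020).

Consistency at infinite MI is proved only for resolved dictionaries. Their resolution penalty can grow rapidly with the dimension, so Corollary 1(i) is stated only for the network dictionary without that penalty.

We do not prove a Bernstein–von Mises theorem, and we do not claim that the rate in Corollary 1(ii) is minimax when $s\le d/2$.
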